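# A Short Proof of Convergence for Multiple-Timescales Reinforcement Learning in Normal Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the multiple-timescales theorem of Leslie and Collins, and of its consequences for reinforcement learning in two-player zero-sum games, two-player partnership games, $N$-player matching pennies and Shapley's game. The proof rests on the invariance of the limit set of a bounded stochastic approximation process, and needs no theory of attractors or chain recurrence. For Shapley's game the original divergence calculation is replaced by a comparison of the most and least probable actions. This comparison also settles matching pennies, and it works for all monotone smooth best responses.

## 1 Introduction

Players who all adjust their strategies at the same speed may cycle for ever, even in games as small as those of Jordan [13] and Shapley [19] (see [3, 7]). Leslie and Collins [16] found that the cycles in these two games disappear when each player learns on a separate timescale. Their main theorem says that, in a stochastic approximation process with several timescales, the faster components are asymptotically functions of the slowest one, which in turn tracks a reduced ODE. They state it for general processes (Theorem 10) and for a learning algorithm (Theorem 12), and deduce convergence in four classes of games (Corollary 14 and Section 6). We prove all of these results.

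The original proof relies at each timescale on Benaïm's theory of asymptotic pseudotrajectories and attractors [2]. Its application to Shapley's game needs in addition a long divergence calculation for Boltzmann responses, the theory of planar flows, and a uniqueness result of Cowan [7].

We use instead one fact, proved in a paragraph in Section 1.2: through each limit point of the process there is a solution of the ODE which stays in the limit set for all positive and negative time. On a fast timescale the slower variables are exactly constant along this solution. It is therefore enough to examine one frozen ODE at a time, with no uniformity in the frozen variables. This gives the general theorem in Section 2, which we apply to the algorithm in Section 3 and to two-player games in Section 4. The same fact shows that a smooth function has zero derivative along the ODE wherever it attains its maximum over the limit set. In Section 5 we apply this to the difference of two action probabilities, and both difficult games follow in a few lines.

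One hypothesis needs comment. We take the equilibria of the fast ODEs in [16] to be globally asymptotically stable, as is explicit in Theorem 6 and assumption **C** of that paper. The assumptions of its Theorem 10 mention only convergence of solutions. An example in Section 2 shows that the theorem would be false if stability were left out.

### 1.1 Related work

The two-timescales theorem is due to Borkar [4]. The textbook proof [5, Chapter 6] and the $N$-timescale proof of Deb and Bhatnagar [8] use the internal chain transitivity of limit sets, followed by a Gronwall estimate on the slowest timescale. Borkar [6] treats fast dynamics which need not converge, by means of invariant measures and differential inclusions. Vidyasagar [20] gives a martingale proof for two timescales, but assumes global exponential stability.

We keep from [4, 16] the plan of eliminating the fastest variable first, and our two tools are classical. Proposition 1 is the compactness argument of Kushner and Clark [14], run in both directions of time as in Kushner and Yin [15]. The invariance it gives is the elementary part of Benaïm's limit set theorem [1]. Proposition 2 is a familiar property of stable equilibria (see Hale [10]). The simplification comes from seeing that these two facts suffice.

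The Lyapunov functions of Section 4 are those of [16], and are related to those of Hofbauer and Hopkins [11]. The argument which uses them is a direct form of [2, Proposition 6.4], with Sard's theorem applied as in Hofbauer and Sandholm [12]. The idea of checking assumption **C** by following the dependencies between players is from [16, 17]. The comparison of extreme actions in Section 5.2 extends the sign argument given for matching pennies in [16], and we know of no earlier use of it for Shapley's game.

### 1.2 Preliminaries

Player $i\in\{1,\dots,N\}$ has a finite action set $A^i$, a mixed strategy $\pi^i\in\Delta(A^i)$ and a reward function $r^i$, extended multilinearly to mixed strategies. Write $r^i(\cdot,\pi^{-i})$ for the vector of expected rewards of that player's actions against the other strategies.

Fix $\tau>0$. The smoothing function $v^i$ is $C^\infty$ on the relative interior of $\Delta(A^i)$, has negative definite Hessian there, and has slope tending to infinity at the boundary. The smooth best response $\beta^i(Q)$ is the maximiser of $y\cdot Q+\tau v^i(y)$ over $\Delta(A^i)$ (see [9]). It is the unique interior solution of

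$$Q+\tau\nabla v^i(\beta^i(Q))=0, \tag{1}$$

where gradients and reward vectors are regarded as linear forms on the tangent space of the simplex. By the implicit function theorem $\beta^i$ is $C^\infty$. We abbreviate $\beta^i(r^i(\cdot,\pi^{-i}))$ to $\beta^i(\pi^{-i})$, and call $\pi$ a *Nash distribution* if $\pi^i=\beta^i(\pi^{-i})$ for all $i$.

A *rate* is a positive sequence with $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$. Let $D\subseteq\mathbb R^d$ be closed and convex, and let $f:D\to\mathbb R^d$ be continuous. We say that a sequence $x_n\in D$ *follows* $f$ at rate $\lambda_n$ if it is bounded and

$$x_{n+1}=x_n+\lambda_n\{f(x_n)+o(1)\}+w_n,\qquad\text{where }\sum_n w_n\text{ converges}.$$

Its *limit set* $L$ is the compact set of its limit points. Its *interpolation* is the piecewise linear function $X$ with $X(t_n)=x_n$, where $t_n=\sum_{k<n}\lambda_k$.

A solution of $\dot x=f(x)$ is *complete* if it is defined for all $t\in\mathbb R$. We say that $f$ *generates a semiflow* $\varphi$ if it is locally Lipschitz and solutions starting in $D$ exist and stay in $D$ for all $t\geq0$. In that case $X$ is an *asymptotic pseudotrajectory* of $\varphi$ if, for every $T>0$,

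$$\lim_{s\to\infty}\ \sup_{0\le t\le T}\|X(s+t)-\varphi_t(X(s))\|=0. \tag{2}$$

**Proposition 1** *Suppose that $x_n$ follows $f$.*

1. *Every point of $L$ lies on a complete solution of $\dot x=f(x)$ contained in $L$.*
2. *If $f$ generates a semiflow, then $X$ is an asymptotic pseudotrajectory of it.*

**Proof** Let $Z$ be the interpolation of $x_n+\sum_{k\ge n}w_k$. Then $Z(t)-X(t)\to0$, and on $(t_n,t_{n+1})$ the slope of $Z$ is $f(x_n)+o(1)$. Thus $Z$ is bounded and Lipschitz. Since $x_{n+1}-x_n\to0$, we also have $\dot Z(t)-f(X(t))\to0$ as $t\to\infty$ away from the nodes.

Let $s_k\to\infty$. By the Arzelà–Ascoli theorem, along a subsequence $Z(s_k+\cdot)$ converges uniformly on compact subsets of $\mathbb R$ to a function $Y$. The functions $X(s_k+\cdot)$ have the same limit, so $Y$ takes its values in $L$. Integrating $\dot Z$ from $s_k$ to $s_k+t$ and passing to the limit gives

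$$Y(t)=Y(0)+\int_0^t f(Y(u))\,du\qquad(t\in\mathbb R).$$

For part 1, take $s_k=t_{n_k}$, where $x_{n_k}$ converges to the given point. For part 2, uniqueness and continuous dependence of solutions show that $\varphi_t(X(s_k))$ also converges to $Y(t)$, uniformly on $[0,T]$. So every sequence $s_k\to\infty$ has a subsequence along which the supremum in (2) tends to zero. ∎

An equilibrium $p$ is *globally asymptotically stable* if all solutions converge to it and, for each $\varepsilon>0$, there is a $\delta>0$ such that solutions starting within $\delta$ of $p$ stay within $\varepsilon$ of $p$.

**Proposition 2** *If $f$ generates a semiflow with a globally asymptotically stable equilibrium $p$, then the constant $p$ is its only bounded complete solution in $D$.*

**Proof** Let $Y$ be a bounded complete solution, and choose $s_k\to\infty$ such that $Y(-s_k)$ converges, say to $q$. Take $\varepsilon$ and $\delta$ as above, and $T$ such that $\|\varphi_T(q)-p\|<\delta$. For large $k$, continuity gives $\|Y(T-s_k)-p\|<\delta$, so $Y$ stays within $\varepsilon$ of $p$ on $[T-s_k,\infty)$. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

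We shall quote two further textbook results. A martingale bounded in $L^2$ converges almost surely. The critical values of a real $C^\infty$ function on an open subset of Euclidean space have Lebesgue measure zero (Sard [18]); this is used only in Section 4.

## 2 Stochastic approximation on multiple timescales

Let $\theta_n=(\theta_n^{(1)},\dots,\theta_n^{(N)})$ take values in a product $D^{(1)}\times\dots\times D^{(N)}$ of closed convex subsets of Euclidean spaces, and suppose that

$$\theta^{(i)}_{n+1}=\theta^{(i)}_n+\lambda^{(i)}_n\left\{F^{(i)}(\theta_n)+M^{(i)}_{n+1}\right\}. \tag{3}$$

Superscripts such as $(\le j)$ select the corresponding components. We assume that almost surely:

**S1** *each $F^{(i)}$ is continuous, and $\theta_n$ is bounded;*

**S2** *each $\lambda_n^{(i)}$ is a rate, and $\lambda_n^{(i)}/\lambda_n^{(j)}\to0$ for $i<j$;*

**S3** *each series $\sum_n\lambda_n^{(i)}M_{n+1}^{(i)}$ converges.*

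We define maps $E^{(j)}$ which complete the first $j$ components by placing the faster ones at equilibrium. Let $E^{(N)}$ be the identity. Given $E^{(j)}$, put $f^{(j)}=F^{(j)}\circ E^{(j)}$, and if $j\ge2$ assume the following.

**A(j)** *There is a continuous map $\xi^{(j)}:D^{(<j)}\to D^{(j)}$ such that, for each fixed $x$, the constant $\xi^{(j)}(x)$ is the only bounded complete solution in $D^{(j)}$ of*

$$\dot y=f^{(j)}(x,y).$$

Then put $E^{(j-1)}(x)=E^{(j)}(x,\xi^{(j)}(x))$.

Fix a sample path satisfying **S1**–**S3**. We show by downward induction on $j$ that

$$\theta_n-E^{(j)}(\theta_n^{(\le j)})\to0. \tag{4}$$

This is trivial for $j=N$. If it holds for $j$, then uniform continuity on compact sets gives $F^{(j)}(\theta_n)=f^{(j)}(\theta_n^{(\le j)})+o(1)$. For $i<j$ we have $\lambda_n^{(i)}F^{(i)}(\theta_n)=o(\lambda_n^{(j)})$. Hence

$$\theta_n^{(\le j)}\ \text{ follows }\ (0,\dots,0,f^{(j)})\ \text{ at rate }\lambda_n^{(j)}. \tag{5}$$

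Suppose that $j\ge2$. By Proposition 1, any limit point $(x,y)$ of $(\theta_n^{(<j)},\theta_n^{(j)})$ lies on a bounded complete solution for the field in (5). Along this solution $x$ is constant, so **A(j)** forces $y=\xi^{(j)}(x)$. The continuous function $E^{(j)}(x,y)-E^{(j-1)}(x)$ therefore vanishes on the limit set, and so tends to zero along the sequence. This gives (4) for $j-1$.

Taking $j=1$ in (4) and (5), and applying part 2 of Proposition 1, we obtain the main theorem.

**Theorem 3** *Suppose that the process (3) satisfies **S1**–**S3** and **A(2)**–**A(N)**. Then almost surely*

$$\|\theta_n-E^{(1)}(\theta_n^{(1)})\|\to0,$$

*and $\theta_n^{(1)}$ follows $f^{(1)}$ at rate $\lambda_n^{(1)}$. If $f^{(1)}$ generates a semiflow, the interpolation of $\theta_n^{(1)}$ is almost surely an asymptotic pseudotrajectory of it.*

This contains Theorem 10 of [16], in whose notation $E^{(1)}(x)=(x,\Xi^{(\ge2)}(x))$. There the domains are whole spaces and all the $F^{(j)}$ and $\xi^{(j)}$ are Lipschitz. Every $f^{(j)}$ is then Lipschitz, and Proposition 2 supplies **A(j)**.

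**Remark** Convergence of all solutions cannot replace asymptotic stability. Consider the planar field given in polar coordinates by

$$\dot\alpha=1-\cos\alpha,\qquad \dot\rho=\rho\,(\sin\alpha-\min\{\rho,1\}).$$

It is globally Lipschitz, being the sum of $-\min\{\|y\|,1\}\,y$ and a field which is positively homogeneous of degree one and smooth away from the origin. Along any solution $\sin\alpha\le0$ eventually, so all solutions tend to the origin. However, differentiation shows that

$$\rho=\frac{1-\cos\alpha}{1+\alpha},\qquad 0<\alpha<2\pi,$$

is an orbit, and it tends to the origin in both directions of time.

Keep $\theta_n^{(1)}$ constant, and let $\theta_n^{(2)}$ move along this orbit in square-summable time steps $\lambda_n^{(2)}$. At the end of the $k$th circuit, once it is within $2^{-k}$ of the origin, move it to a point of the outgoing branch which is also within $2^{-k}$ of the origin. The noise terms $\lambda_n^{(2)}M_{n+1}^{(2)}$ are $O((\lambda_n^{(2)})^2)$ at ordinary steps and $O(2^{-k})$ at the $k$th jump. So **S1**–**S3** hold, but $\theta_n^{(2)}$ does not converge.

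## 3 The learning algorithm

At stage $n$ the players independently draw actions $a_n^i$ from their strategies $\pi_n^i$, and player $i$ receives $R_n^i=r^i(a_n^1,\dots,a_n^N)$. From arbitrary fixed initial values, the algorithm of [16] proceeds as follows.

**Multiple-timescales algorithm**

$$\begin{aligned}\pi^i_{n+1}&=(1-\lambda_n^i)\pi_n^i+\lambda_n^i\beta^i(Q_n^i),\\ Q^i_{n+1}(a)&=Q_n^i(a)+\mu_nI_{\{a_n^i=a\}}\{R_n^i-Q_n^i(a)\}.\end{aligned} \tag{6}$$

Here $\lambda_n^1,\dots,\lambda_n^N,\mu_n$ are deterministic square-summable rates, and the ratio of each to the next tends to zero. We take $\lambda_n^i\le1$, so that the $\pi_n^i$ are probability vectors.

The hypothesis on the game is that of [16]. Let $B^{>N}$ be the empty list.

**C** *For $i=N,\dots,2$ there is a Lipschitz map $b^i$ such that $b^i(\pi^{<i})$ is a globally asymptotically stable equilibrium in $\Delta(A^i)$ of*

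$$\dot y=\beta^i\left(\pi^{<i},B^{>i}(\pi^{<i},y)\right)-y, \tag{7}$$

*where $B^{>i-1}(\pi^{<i})=\left(b^i(\pi^{<i}),\,B^{>i}(\pi^{<i},b^i(\pi^{<i}))\right)$.*

The case $i=N$ always holds, with $b^N=\beta^N$. We write

$$g(x)=\beta^1(B^{>1}(x))$$

for the response of the slowest player once all the others have adjusted to $x$.

**Theorem 4** *Under assumption **C**, the algorithm (6) almost surely satisfies*

$$Q_n^i-r^i(\cdot,\pi_n^{-i})\to0,\qquad \pi_n^{>1}-B^{>1}(\pi_n^1)\to0,$$

*and*

$$\pi_{n+1}^1=\pi_n^1+\lambda_n^1\{g(\pi_n^1)-\pi_n^1+o(1)\}. \tag{8}$$

*The limit points of $\pi_n$ are interior, and the interpolation of $\pi_n^1$ is an asymptotic pseudotrajectory of $\dot x=g(x)-x$.*

**Proof** Once $\mu_n\le1$, each new $Q$ value is a convex combination of the old value and a reward. So $Q_n$ stays in a deterministic compact set, and there is a $\delta>0$ with $\beta^i(Q_n^i)(a)\ge2\delta$ for all $i$, $a$ and $n$. By (6),

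$$2\delta-\pi_n^i(a)\le2\delta\prod_{k<n}(1-\lambda_k^i)\to0.$$

Thus $\pi_n^i(a)\ge\delta$ from some deterministic time onwards.

From that time, regard (6) as a process (3) with the $N+1$ components $\pi^1,\dots,\pi^N,Q$. The strategy $\pi^i$ has drift $\beta^i(Q^i)-\pi^i$ and no noise. The drift of $Q^i(a)$ can be written as

$$\max\{\pi^i(a),\delta\}\left\{r^i(a,\pi^{-i})-Q^i(a)\right\}, \tag{9}$$

and its noise is a bounded martingale difference sequence. Since $\sum_n\mu_n^2<\infty$, martingale convergence gives **S3**.

For each fixed $\pi$, the linear ODE defined by (9) has the globally asymptotically stable equilibrium $Q^i=r^i(\cdot,\pi^{-i})$. After this substitution the frozen ODEs of players $N,\dots,2$ are exactly (7), so Proposition 2 gives **A(2)**–**A(N+1)**. The slowest field $g(x)-x$ is Lipschitz and points into the simplex, so it generates a semiflow. Theorem 3 now gives the two limits and the pseudotrajectory property. The two limits imply $\beta^1(Q_n^1)-g(\pi_n^1)\to0$, which is (8). ∎

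From now on we fix a sample path on which Theorem 4 holds, and write $L$ for the limit set of $x_n=\pi_n^1$.

## 4 Zero-sum and partnership games

With two players assumption **C** is automatic, and $g=\beta^1\circ\beta^2$. The Nash distributions are the pairs $(x,\beta^2(x))$ with $g(x)=x$.

**Theorem 5** *In a two-player zero-sum or partnership game, the strategies generated by (6) converge almost surely to the set of Nash distributions.*

**Proof** We have $r^2=\sigma r^1$ with $\sigma=\pm1$. On the interior of $\Delta(A^1)$ define

$$h(x)=r^1(x,\beta^2(x))+\tau v^1(x)+\sigma\tau v^2(\beta^2(x)).$$

When $h$ is differentiated, the terms containing the derivative of $\beta^2$ cancel, by (1) for player 2. Using (1) for player 1 we then find

$$\nabla h(x)=r^1(\cdot,\beta^2(x))+\tau\nabla v^1(x)=\tau\{\nabla v^1(x)-\nabla v^1(g(x))\}.$$

Put $G(x)=\nabla h(x)\cdot(g(x)-x)$. By strict concavity $G(x)>0$ unless $g(x)=x$, and in that case $\nabla h(x)=0$. Since $L$ is interior, (8) gives

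$$h(x_{n+1})-h(x_n)=\lambda_n^1\{G(x_n)+o(1)\}.$$

Suppose that $h(x_n)$ does not converge. By Sard's theorem there is a number $u$, strictly between its lower and upper limits, which is not a critical value of $h$. Infinitely often $h(x_n)\ge u>h(x_{n+1})$. A limit point $x$ of these $x_n$ has $h(x)=u$ and $G(x)\le0$, so $\nabla h(x)=0$, a contradiction.

Hence $h$ is constant on $L$. Differentiating it along the solutions given by Proposition 1 shows that $G=0$ on $L$. So $g(x)=x$ on $L$, and the result follows because $\pi_n^2-\beta^2(x_n)\to0$. ∎

## 5 Matching pennies and the Shapley game

These two games have a common form. The actions of each of the $N\ge2$ players are the integers modulo $m$, a permutation $s$ arranges the players in a single cycle, and

$$r^i(a^1,\dots,a^N)=I_{\{a^{s(i)}=a^i+c_i\}}$$

for some residues $c_i$. We call this a *cyclic game* with *total shift* $c=\sum_ic_i$.

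In $N$-player matching pennies, $m=2$ and exactly one $c_i$ is non-zero. Since $s$ is arbitrary, every assignment of learning rates to the players is covered. In Shapley's game, $m=3$, $N=2$ and $c_1=c_2=1$. In both cases

$$m\in\{2,3\}\quad\text{and}\quad c\not\equiv0\pmod m. \tag{10}$$

We assume that the smooth best responses are *monotone*:

$$Q(a)\le Q(b)\ \Longrightarrow\ \beta^i(Q)(a)\le\beta^i(Q)(b).$$

This follows by continuity from the strict monotonicity assumed for matching pennies in [16], and it holds for the Boltzmann responses assumed there for Shapley's game.

Let $\psi^i(y)$ be the smooth best response of player $i$ when player $s(i)$ uses $y$. Action $a$ is then worth $y(a+c_i)$, so

$$y(a+c_i)\le y(b+c_i)\ \Longrightarrow\ \psi^i(y)(a)\le\psi^i(y)(b). \tag{11}$$

### 5.1 The faster players

Fix $\pi^{\le i}$, where $i\geq1$. The equations $\pi^k=\psi^k(\pi^{s(k)})$ for $k>i$ have a unique solution, found by substitution, because each path $k,s(k),s^2(k),\dots$ enters $\{1,\dots,i\}$. Call this solution $B^{>i}(\pi^{\le i})$. It depends smoothly on $\pi^{\le i}$.

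If $i\ge2$, the path $s(i),s^2(i),\dots$ visits player 1 before it returns to $i$. Its first entry into $\{1,\dots,i\}$ is therefore not at $i$, and so $\beta^i(\pi^{<i},B^{>i}(\pi^{\le i}))$ does not depend on $\pi^i$. Denote it by $b^i(\pi^{<i})$. Equation (7) becomes $\dot y=b^i(\pi^{<i})-y$, and by uniqueness the $B^{>i}$ obey the recursion in **C**. Thus **C** holds, with

$$g=\psi^1\circ\psi^{s(1)}\circ\dots\circ\psi^{s^{N-1}(1)}.$$

Applying (11) once for each player gives

$$x(a+c)\le x(b+c)\ \Longrightarrow\ g(x)(a)\le g(x)(b). \tag{12}$$

### 5.2 The slowest player

Choose $x\in L$ and actions $a\ne b$ to maximise $x(a)-x(b)$. Then $a$ is a most probable action of $x$, and $b$ is a least probable one. By Proposition 1 a complete solution passes through $x$ and stays in $L$. The difference between its coordinates $a$ and $b$ is greatest at $x$, so has derivative zero there:

$$x(a)-x(b)=g(x)(a)-g(x)(b). \tag{13}$$

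By (10) every non-zero residue is $c$ or $-c$. So either $a+c=b$, making $x(a+c)$ the smallest probability, or $b+c=a$, making $x(b+c)$ the largest. In both cases $x(a+c)\le x(b+c)$, and (12) and (13) give $x(a)-x(b)\le0$.

Since this difference was maximal, $L$ contains only the uniform distribution. By (11) each $\psi^i$ fixes the uniform distribution, so the uniform joint strategy is a Nash distribution, and by Theorem 4 it is the limit of $\pi_n$. It is also the only Nash distribution, because (13) holds at any fixed point of $g$ and the same comparison applies. This establishes our last result.

**Theorem 6** *In a cyclic game satisfying (10), with monotone smooth best responses, the strategies generated by (6) converge almost surely to the unique Nash distribution, at which every player is uniform. In particular this holds for Shapley's game and for $N$-player matching pennies, at every temperature and for every ordering of the learning rates.*

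## 6 Conclusion

The multiple-timescales theorem follows from invariance of the limit set, applied once on each timescale. All that is required of a fast ODE is that its equilibrium be its only bounded complete solution. Under this hypothesis the faster components track their equilibria even when the vector fields and equilibrium maps are merely continuous.

Invariance also gives a common reason for convergence in the two difficult games. Once the faster players have adjusted, the response of the slowest player gives no more weight to its most probable action than to its least probable one. Only the ordering of probabilities is involved, so the result for Shapley's game extends from Boltzmann responses to arbitrary monotone ones, which may differ between the players.
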